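# Discounted Rewards Are Complete for Efficient Reinforcement Learning in Finite MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A specification can be learned by an algorithm designed for it, or by reducing it to discounted rewards and running a standard algorithm. We show that in finite MDPs the second method is as powerful as the first, up to polynomial overhead. We use the sampling-based reductions of Alur, Bansal, Bastani and Jothimurugan, and allow them to be randomized and to depend on the target accuracy. An arbitrary class of tasks is PAC-learnable in polynomial time if and only if it has a polynomial-size reduction to discounted rewards with a polynomial-time policy map. For learners that output finite-state controllers, the policy map can be a table lookup, at the price of quasi-polynomial size. With one reset per run, a reward-maximizing agent then executes the learned controller in the original MDP. Finally, we characterize the horizon that lookup reductions need: for reductions and learners of quasi-polynomial size, it equals the parallel time of learning, up to a polynomial and polylogarithmic factors.

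## 1 Introduction

In reinforcement learning (RL), an agent must find a good policy for a Markov Decision Process (MDP) that it can only sample. Most algorithms assume that the objective is a discounted sum of rewards. Many objectives have another form. Examples include temporal logic formulas, constraints on risk, and the requirement to visit all states evenly.

The usual remedy is to transform the task. One adds memory and actions to the MDP, attaches rewards, runs a standard algorithm, and maps the resulting policy back. Alur, Bansal, Bastani and Jothimurugan [2] formalized this as a *sampling-based reduction*. The transformation is fixed before any data is seen, so it must work for all transition probabilities. They proved that safety specifications have no robust step-wise reduction to discounted rewards. They then asked whether some other kind of algorithm could learn them, and ruled out PAC algorithms by a separate argument.

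This leaves a basic question about the method. *If a specification can be learned efficiently at all, can it be learned by a reduction to rewards?* There are reasons to expect a negative answer. A learner can store its samples, adapt its experiments and run any optimization procedure. A reduction of polynomial size has logarithmically many bits of memory, all visible to the agent, and a single reward function. Moreover, many learnable objectives are not expressible by Markov rewards on the given MDP [1, 23].

In this paper, we show that the answer is positive. Our reductions may use randomness and may depend on the desired accuracy. We assume nothing about the form of the specification.

1. **Completeness (Theorem 1).** Polynomial sample complexity is equivalent to a polynomial-size reduction to discounted rewards. Polynomial time is equivalent to such a reduction with a polynomial-time policy map.
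2. **Compilation (Theorems 2 and 3).** A polynomial-time learner that outputs finite-state controllers can be replaced by one reward function and $O(\log^2N/\log\log N)$ bits of state, where $N$ is the instance size. The horizon and the inverse tolerance are polynomial. The controller is read directly from any near-optimal policy. If one reset is allowed, such a policy follows the controller in the original MDP for a prescribed number of steps, with high probability.
3. **Horizon (Theorem 4).** For these lookup reductions, the horizon corresponds to the parallel time of learning. As a consequence, discounted tasks with exploring starts have non-uniform lookup reductions of quasi-polynomial size and polylogarithmic horizon exactly when all of $\mathsf P$ has circuits of polylogarithmic depth.

The constructions have large overheads and are not meant for practice. They determine what the method can achieve.

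Section 2 defines tasks and learners. Section 3 proves completeness by paying the agent to forecast the environment. Section 4 moves the learner's computation into the reduced MDP by making the agent defend its choices in an interactive proof. Section 5 treats the horizon.

### Related Work

Reductions from $\omega$-regular specifications whose parameters depend on the MDP appear in [6, 13]. Le et al. [18] give a parameter-free translation to limit-average rewards and a learner that converges in the limit. Yang, Littman and Carbin characterize the PAC-learnable LTL formulas [21] and give a sufficient condition for general objectives [22]. Perez et al. [19] obtain polynomial bounds in terms of a recurrence time. We know of no earlier result that derives a small reduction from an arbitrary learner.

The limits of reward are studied in [1, 5, 23]. Our results are consistent with these, since we enlarge the MDP and preserve only near-optimality. The closest work to Section 3 is that of Richens et al. [20], who recover the transition probabilities of a communicating MDP from a goal-conditioned policy. We use a single discounted task and allow arbitrary MDPs. Our ingredients there are the quadratic scoring rule [7], random rounding as used in reproducible learning [15], and the weighting of errors by reachability from reward-free exploration [16].

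The protocol in Section 4 is an adaptation of that of Goldwasser, Kalai and Rothblum [11]. Its memory bounds parallel those of Fortnow and Lund [10]; see [9] for background on space-bounded verifiers. Paying a prover by a scoring rule is due to Azar and Micali [3], and Guo et al. [12] combine this with sum-check protocols. In those works the verifier can read any bit of its input. Here the input is an unknown MDP, and the verifier sees one episode of it, steered by the prover.

## 2 Preliminaries

**Markov Decision Process.** An MDP is a tuple $\mathcal M=(S,A,s_0,P)$ with $S$ and $A$ finite. We write $n=|S|$. A policy maps finite runs to distributions over actions. The function $P$ is unknown and is accessed through a simulator with operations `reset` and `step`. An *episode* is a sequence of steps between resets. Distances between distributions are in total variation.

**Tasks.** A *specification* is a finite string $\phi$ that determines a value $J^{\mathcal M}_\phi(\pi)\in\mathbb R$ for each policy, with finite supremum. We do not assume that this value is an expectation, or that it is continuous or computable. The set of $\varepsilon$-optimal policies is $\Pi^\varepsilon_{\rm opt}(\mathcal M,\phi)$.

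A *class* $\mathcal C$ is any set of tasks $(\mathcal M,\phi)$, so it may include promises about $P$. An *instance* is a tuple $(S,A,s_0,\phi,\varepsilon,p)$ with $1/\varepsilon$ and $1/p$ integers. Its size is
$$N=|S|+|A|+|\phi|+1/\varepsilon+1/p.$$
Quasi-polynomial means $2^{(\log N)^{O(1)}}$.

A *discounted* specification $(R,\gamma)$ has rational transition rewards in $[0,1]$ and a rational discount factor. Its *horizon* is $1/(1-\gamma)$.

**Learners.** A *learner* for $\mathcal C$ is a randomized algorithm that receives an instance, calls the simulator, and always halts with the description of a policy. For every task in $\mathcal C$, this policy must be $\varepsilon$-optimal with probability at least $1-p$. Resource bounds must hold for all simulator responses.

Up to polynomial factors, this agrees with the mistake-bound definition in [2]. An algorithm with mistake bound $k$ can be run for $k/p$ iterations, and a random iterate then fails with probability at most $2p$. Conversely, a learner can repeat its output forever.

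**Controllers.** A *controller* has a finite memory $U$, an initial memory $u_0$, a set $\Xi$ of coin outcomes whose size is a power of two, and a table
$$\tau:S\times U\times\Xi\to A\times U.$$
At each step it draws $\xi\in\Xi$ uniformly and looks up its action and next memory. A *timetable* is a deterministic policy that depends only on the state and the time, and uses a fixed action after finitely many steps.

**Learning Circuits.** We measure parallel time by circuits. A *learning circuit* has constants, Boolean gates of fan-in two, and *step gates*. The step gates form chains, and each chain is an independent simulator started at $s_0$. A step gate receives an action or the command "wait", and returns the resulting state of its simulator. For depth, it counts as a successor of the previous gate in its chain.

We say that $\mathcal C$ *has learning circuits of size $W$ and depth $D$* if a randomized algorithm, given an instance but no simulator, prints such a circuit of depth at most $D$ in time $W$. For every task in $\mathcal C$, the circuit must output the table of an $\varepsilon$-optimal controller with probability at least $1-p$.

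A polynomial-time learner that outputs controllers has circuits of polynomial size. Draw its coins in advance, pad $U$ and $\Xi$ to fixed sizes, simulate the machine by a circuit, and give each possible episode its own chain.

We need the following fact about discounted tasks. The method, exploration layer by layer, is known; see for instance [4].

**Lemma 1.** *Consider a discounted task of horizon $\Lambda$. Let $Y$ bound $\Lambda$ and the instance size. In time $Y^{O(1)}$ one can print a learning circuit of depth $\Lambda^2(\log Y)^{O(1)}$ that outputs an $\varepsilon$-optimal timetable with probability at least $1-p$.*

*Proof.* Let $H=\lceil\Lambda\ln(2\Lambda/\varepsilon)\rceil$, so that rewards from time $H$ on contribute at most $\varepsilon/2$. Let $\delta=\varepsilon/(16nH\Lambda)$. We build a time-dependent estimate $\hat{\mathcal M}$, fixing its rows for time $t$ in round $t=0,\dots,H-1$.

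In round $t$, for each $s$, compute a timetable that maximizes the probability in $\hat{\mathcal M}$ of being in $s$ at time $t$. If this probability is below $2\delta$, *drop* $(t,s)$ by redirecting it to a sink without rewards. Otherwise, for each $a$, run parallel episodes that follow the timetable and then take $a$. Estimate the row from a fixed number of those that were in $s$ at time $t$.

Let $\mathcal M'$ be the true MDP with the dropped pairs redirected. Suppose all earlier estimates are within $\delta/H$. Then, under every policy, the runs of $\hat{\mathcal M}$ and $\mathcal M'$ up to time $t$ are within $\delta$. Hence a kept pair is reached by its timetable with probability at least $\delta$ in $\mathcal M'$, and so also in $\mathcal M$. By Hoeffding's inequality, $Y^{O(1)}$ episodes put all new rows within $\delta/H$, except with probability $p/H$. Also, no policy reaches a given dropped pair in $\mathcal M'$ with probability above $3\delta$.

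If all rounds succeed, the $H$-step runs of $\mathcal M$ and $\hat{\mathcal M}$ are within $3nH\delta+\delta\le4nH\delta$ under every policy. Their $H$-step values therefore differ by at most $\varepsilon/4$. A timetable that is optimal for $H$ steps in $\hat{\mathcal M}$ is thus $\varepsilon$-optimal in $\mathcal M$.

Each round has $O(H)$ stages of simulation and dynamic programming. With common denominators, all numbers have $Y^{O(1)}$ bits, so each stage has polylogarithmic depth. ∎

## 3 Reductions

### 3.1 Reward Reductions

A step-wise sampling-based reduction [2, Definition 4] describes a finite MDP $\bar{\mathcal M}$ by tables that do not depend on $P$. Each state of $\bar{\mathcal M}$ records a state of $\mathcal M$, initially $s_0$. Each transition either leaves this state unchanged or updates it by one call to `step`. All other random choices have known probabilities, which we take to be dyadic. Thus $\bar{\mathcal M}$ can be simulated from $\mathcal M$. Except in Theorem 3, $\mathcal M$ is never reset during a run of $\bar{\mathcal M}$.

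**Definition 1.** A *reward reduction* for $\mathcal C$ is a randomized algorithm with no access to the simulator. It maps an instance to the tables of such an MDP $\bar{\mathcal M}$, a discounted specification $\phi'$, a *tolerance* $\varepsilon'>0$, and a policy map $f$. For every task in $\mathcal C$, with probability at least $1-p$,
$$f\big(\Pi^{\varepsilon'}_{\rm opt}(\bar{\mathcal M},\phi')\big)\subseteq\Pi^{\varepsilon}_{\rm opt}(\mathcal M,\phi).$$
The map $f$ may read the reduction's random string and must be computable on timetables. The *size* of the reduction is the maximum of its running time, $1/\varepsilon'$, and the horizon of $\phi'$.

This is a quantitative version of the robust reductions of [2]. It allows randomness and dependence on $(\varepsilon,p)$, but requires a tolerance that is independent of $P$.

**Theorem 1.** *Let $\mathcal C$ be any class of tasks.*

1. *$\mathcal C$ has a learner with polynomially many simulator calls if and only if it has a reward reduction of polynomial size.*
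2. *$\mathcal C$ has a polynomial-time learner if and only if it has a reward reduction of polynomial size whose policy map runs in polynomial time.*

The idea is to make the agent's policy contain a model of $\mathcal M$ on which the learner can be run. The agent has little incentive to be accurate about states that are hard to reach, but the learner is also unlikely to see them.

### 3.2 Eliciting a Table

A *game of length $L$* is a part of $\bar{\mathcal M}$ that is entered with $\mathcal M$ in $s_0$ and ends in a sink. Its only reward is a *payoff* in $[0,1]$ on its $L$-th transition. Its *value* is the largest expected payoff. Each state below expects a certain type of action, and any other action is read as a fixed action of that type.

**Definition 2.** Let $Q$ be a finite set of questions and $\Sigma$ a finite set of answers. Consider games $\Gamma(q,j)$ of equal length, with values $b_q(j)$. They *elicit* $x:Q\to\Sigma$ with *margin* $\kappa$ if $b_q(j)\le b_q(x_q)-\kappa$ for all $q$ and all $j\ne x_q$.

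These games define a discounted task, their *quiz*. The first transition chooses each question with probability $2^{-\lceil\log_2|Q|\rceil}$ and otherwise enters a sink. On question $q$, the agent gives an answer $j$ and moves to $\Gamma(q,j)$. The discount factor is $\gamma=1-1/(2L+2)$.

The *answer table* of a policy lists, for each $q$, the answer that it gives with probability above $1/2$ when asked $q$. If there is none, it lists a default.

**Lemma 2.** *If the games elicit $x$ with margin $\kappa$, then every $\kappa/(12|Q|)$-optimal policy of the quiz has answer table $x$.*

*Proof.* Every payoff is discounted by $\gamma^{L+1}\ge1/2$, and every question has probability at least $1/(2|Q|)$. It is optimal to answer according to $x$ and then play the game optimally. A policy that answers $q$ wrongly with probability $w$ loses at least $\kappa w/(4|Q|)$. Hence $w\le1/3$. ∎

### 3.3 Betting on Transitions

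Fix $\eta\in(0,1)$ and a learner or learning circuit $\mathcal A$. Suppose it uses at most $W$ episodes and at most $W$ steps in total, with at most $D$ steps per episode. Let $\rho(s)$ be the largest probability, over all policies, of visiting $s$ by time $D$. For $e=(s,a,s')$, define
$$y_e=\rho(s)P(s,a,s').$$
List the triples $e$, with repetitions, so that their number $E<2n^2|A|$ is a power of two.

Let $K$ and $K'$ be the least powers of two with $K\ge4n^2W^2/\eta$ and $K'\ge2E/\eta$. Put $\Delta=1/K$. Draw an offset $\theta$ uniformly from $\{1/K',2/K',\dots,1\}$, and define the grid
$$v_j=(j+\theta)\Delta\in(0,1],\qquad j=0,\dots,K-1.$$
Let $x_e$ be the index of a grid point nearest to $y_e$. Then $|v_{x_e}-y_e|\le\Delta$.

The *bet* $\Gamma(e,j)$ is the following game. The agent controls $\mathcal M$ for up to $D$ steps. As soon as $\mathcal M$ is in $s$, action $a$ is executed. Set $I=1$ if this happens and leads to $s'$, and $I=0$ otherwise. After idle steps that bring the length to $D+2$, the payoff is
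$$(2+2v_jI-v_j^2)/4.$$

**Lemma 3.** *For every $P$, with probability at least $1-\eta/2$ over $\theta$, the bets elicit $x$ with margin $\kappa=\Delta^2/(4K')$.*

*Proof.* Since $v_j>0$, the agent does best by maximizing $\Pr[I=1]$, and the maximum is $y_e$. So
$$b_e(j)=\big(2+y_e^2-(v_j-y_e)^2\big)/4 .$$
As $\theta$ varies, the midpoints of consecutive grid points are distinct and lie in a progression of spacing $\Delta/K'$. So at most one offset puts a midpoint at distance less than $\Delta/(2K')$ from $y_e$. With probability at least $1-E/K'\ge1-\eta/2$, this happens for no $e$. In that case, for $j\ne x_e$,
$$(v_j-y_e)^2-(v_{x_e}-y_e)^2=2\,|v_j-v_{x_e}|\,\Big|\frac{v_j+v_{x_e}}2-y_e\Big|\ge\frac{\Delta^2}{K'} .\qquad∎$$

The table $x$ defines a model. Let $\hat P(s,a,\cdot)$ be proportional to the numbers $v_{x_{(s,a,s')}}$, $s'\in S$. To sample from it, apply its inverse distribution function to a uniform element of $\{0,\Delta,\dots,1-\Delta\}$.

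Let $G_\omega(x)$ be the output of $\mathcal A$ when its steps are answered in this way. Here $\omega$ contains the coins of $\mathcal A$ and of the sampler, and is independent of $\theta$.

**Lemma 4.** *For every $P$ and $\theta$, the distribution of $G_\omega(x)$ is within $\eta/2$ of the distribution of the output of $\mathcal A$ on $\mathcal M$.*

*Proof.* Fix $(s,a)$. Let $v$ and $y$ be the corresponding vectors indexed by $s'$, and let $\sigma$ be the sum of the entries of $v$. Then $\|v-y\|_1\le n\Delta$, and so $|\sigma-\rho(s)|\le n\Delta$. Therefore
$$\rho(s)\,\|\hat P(s,a,\cdot)-P(s,a,\cdot)\|_1\le|\rho(s)-\sigma|+\|v-y\|_1\le2n\Delta .$$
The sampler changes each probability by at most $\Delta$. Hence its distance $d(s,a)$ from the true row satisfies $\rho(s)d(s,a)\le2n\Delta$.

Couple the true and simulated executions step by step. The probability that they ever differ is at most the expected sum of $d(s,a)$ over the steps of the true execution.

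Each episode visits $s$ with probability at most $\rho(s)$, because information from other episodes does not change its transition law. So the expected number of steps taken from $s$ is at most $W^2\rho(s)$. The expected sum is at most $2n^2W^2\Delta\le\eta/2$. ∎

*Proof of Theorem 1.* Given a learner, run it with failure probability $p/2$ and take $\eta=p/2$. Output the quiz of the bets, with the tolerance of Lemma 2. Its size is polynomial in $N$ and $W$. Let $f$ apply $G_\omega$ to the answer table.

By Lemmas 2 and 3, except with probability $\eta/2$, every $\varepsilon'$-optimal policy has answer table $x$. By Lemma 4, $G_\omega(x)$ is $\varepsilon$-optimal except with probability $p/2+\eta/2$. The total is $p$. If the learner runs in polynomial time, so does $f$.

Conversely, run the reduction with failure probability $p/2$. Solve $(\bar{\mathcal M},\phi')$ to tolerance $\varepsilon'$ by Lemma 1, again with failure probability $p/2$, and apply $f$. Everything before the application of $f$ takes polynomial time. ∎

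In particular, adaptivity adds at most polynomial power. Suppose a polynomial-time procedure solves many discounted tasks and chooses each reward from the earlier results. It is a learner, so one task fixed in advance can replace it.

*Remark.* Suppose $J^{\mathcal M}_\phi$ is the expectation of a $[0,1]$-valued function of the run, as it is for LTL. Then the reduction can be made deterministic. Let $\bar{\mathcal M}$ draw $\theta$ in an extra first move, and multiply the tolerance by $\gamma/K'$. A policy within this tolerance is within the old tolerance for every $\theta$. Let $f(\bar\pi)$ be the mixed policy that draws $\theta$ and $\omega$ itself and follows the resulting output. It is $(\varepsilon+p)$-optimal.

## 4 Compiling Learners into Rewards

In Theorem 1, the policy map still runs the learner. In the familiar product constructions, the map does no planning at all. We now obtain reductions of that kind.

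**Definition 3.** A reward reduction is *direct* if the first transition of $\bar{\mathcal M}$ leads to a question in $S\times U\times\Xi$ or to a sink, the answers are in $A\times U$, and $f(\bar\pi)$ is the controller whose table is the answer table of $\bar\pi$.

**Theorem 2.** *Let $\mathcal A$ be a learning circuit with $W$ gates and depth $D$ that outputs a controller table. Let $\eta\in(0,1)$ and $X\ge\max\{16,W|S||A|/\eta\}$. A randomized algorithm with no access to the simulator constructs, in time*
$$X^{O(1+\log D/\log\log X)},$$
*a quiz of horizon $D(\log X)^{O(1)}$ and a tolerance $\varepsilon'\ge X^{-O(1)}$ with the following property. For every $P$ there is a table $\tau$, determined by $P$ and the algorithm's coins, such that*

1. *the distribution of $\tau$ is within $\eta/2$ of that of the output of $\mathcal A$ on $\mathcal M$, and*
2. *with probability at least $1-\eta/2$, every $\varepsilon'$-optimal policy has answer table $\tau$.*

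We want to reward the agent for answering according to $G_\omega(x)$. The reduced MDP cannot store $x$, since that would take exponentially many states. Nor can it hold the agent to values that it has forgotten. Instead, it stores one short claim about the computation and repeatedly replaces it by a claim about an earlier stage. A false claim is likely to stay false, and in the end it costs the agent a bet.

### 4.1 Audits

**Lemma 5.** *Let $E$ and $K\ge2$ be powers of two. Suppose games $\Gamma(e,j)$ of length $L$, with $E$ questions and $K$ answers, elicit $x$ with margin $\kappa$. Let $G$ be a Boolean circuit of depth $d_0\ge1$ that maps the bits of $x$ to a table $Q\to\Sigma$. Let $X\ge16$ bound the size of $G$, $EK$ and $|Q||\Sigma|$.*

*Then, without knowing $x$, one can construct in time $X^{O(1+\log d_0/\log\log X)}$ games of length $L+O((d_0+\log X)\log X)$ that elicit $G(x)$ with margin $\kappa/(2E)$. The value of the correct answer is the same for all questions. Each new game enters at most one old game, and takes no step in $\mathcal M$ before doing so.*

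*Proof.* For each $(q,j)\in Q\times\Sigma$, add an output gate that tests whether $G(x)_q=j$. Insert copy gates to arrange the circuit in layers $0,\dots,d$, with the inputs in layer $0$ and these outputs in layer $d$. Here $d=d_0+O(\log X)$, and each layer has $X^{O(1)}$ gates.

*Polynomials.* Let $h=\lceil\sqrt{\log_2X}\rceil$. Choose $m=O(\log X/\log\log X)$ so that $h^m$ bounds the width. Let $\mathbb F$ be the smallest field of characteristic two with at least $12dmh$ elements. Fix $\mathbb H\subseteq\mathbb F$ of size $h$, and name the gates of each layer by points of $\mathbb H^m$.

For $i\in\mathbb H^m$, let $\chi_i$ be the polynomial of degree less than $h$ in each variable that is $1$ at $i$ and $0$ elsewhere on $\mathbb H^m$. Define
$$V_\ell(z)=\sum_{i\text{ in layer }\ell}\chi_i(z)\cdot(\text{value of gate }i\text{ on input }x).$$
A gate $i$ in layer $\ell\ge1$ applies a Boolean function to gates $i',i''$ of layer $\ell-1$. Write this function as a polynomial $g_i$ of degree at most one in each argument, and put
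$$\Phi_\ell(z,z',z'',c',c'')=\sum_i\chi_i(z)\,\chi_{i'}(z')\,\chi_{i''}(z'')\,g_i(c',c'').$$
The polynomial $\Phi_\ell$ does not depend on $x$. By the definition of the $\chi_i$,
$$V_\ell(z)=\sum_{z',z''\in\mathbb H^m}\Psi_{\ell,z}(z',z''),\qquad 
\Psi_{\ell,z}(z',z'')=\Phi_\ell\big(z,z',z'',V_{\ell-1}(z'),V_{\ell-1}(z'')\big).$$
The polynomial $\Psi_{\ell,z}$ has degree less than $2h$ in each of its $2m$ variables.

*Descending one layer.* The states of the new games are claims. The game for $(q,j)$ starts with the claim $V_d(i)=1$, where $i$ is the output gate for $(q,j)$. A failed check leads to a sink with no payoff. A claim $V_\ell(z)=c$ with $\ell\ge1$ is processed in $3m+2$ transitions.

1. For $k=0,\dots,2m-1$, the current claim is
$$\sum_{t\in\mathbb H^{2m-k}}\Psi_{\ell,z}(r_1,\dots,r_k,t)=c.$$
The agent names a univariate polynomial $g$ of degree less than $2h$. Check that $\sum_{t\in\mathbb H}g(t)=c$. Draw $r_{k+1}\in\mathbb F$ uniformly and replace $c$ by $g(r_{k+1})$.
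2. Write $(r_1,\dots,r_{2m})=(z',z'')$. The agent names $c',c''\in\mathbb F$. Check that $\Phi_\ell(z,z',z'',c',c'')=c$. The new claim is that $V_{\ell-1}(z')=c'$ and $V_{\ell-1}(z'')=c''$.
3. For $k=1,\dots,m$, the agent names polynomials $g',g''$ of degree less than $h$. Check that $g'(z'_k)=c'$ and $g''(z''_k)=c''$. Draw $r\in\mathbb F$ uniformly, and set $z'_k=z''_k=r$, $c'=g'(r)$ and $c''=g''(r)$.
4. Now $z'=z''$. Check that $c'=c''$, and continue with the claim $V_{\ell-1}(z')=c'$.

From a true claim, the agent can pass every check and keep all claims true. It names the partial sum with variable $k+1$ free in step 1, the true values in step 2, and the restrictions of $V_{\ell-1}$ along coordinate $k$ in step 3.

Suppose instead that the current claim is false and the check passes. In steps 2 and 4, the next claim is false. In steps 1 and 3, one of the named polynomials differs from the correct one, so the next claim is false except with probability at most $2h/|\mathbb F|$. There are $3md$ random draws in total. Hence, under any strategy, a false initial claim leads to a failed check or a false claim about $V_0$ with probability at least $1-6dmh/|\mathbb F|\ge1/2$.

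*The input layer.* Grouping the input bits by question gives $V_0(z)=\sum_e\psi_e(z,x_e)$, for known functions $\psi_e$. We use claims
$$\sum_{e\in T}\psi_e(z,x_e)=c,$$
where $T$ is a dyadic interval of questions, initially all of them.

If $|T|>1$, the agent names a value $c_0$ for the left half. The right half is assigned $c-c_0$, and a fair coin selects the half with which to continue. If $T=\{e\}$, the agent names an answer $j$. Check that $\psi_e(z,j)=c$ and enter $\Gamma(e,j)$.

Let $b_T$ be the average of $b_e(x_e)$ over $T$. Note that $b_e(x_e)\ge\kappa$, since values are nonnegative and $K\ge2$. We show by induction on $|T|$ that a true claim has value $b_T$ and a false claim has value at most $b_T-\kappa/|T|$.

For $T=\{e\}$, a true claim allows $j=x_e$, which is best. A false claim forces $j\ne x_e$ or a failed check, and both lose at least $\kappa$. For larger $T$, no split yields more than $b_T$, and a true claim can be split into two true claims. Every split of a false claim has a false half, and so loses at least $\frac12\cdot\frac{\kappa}{|T|/2}=\kappa/|T|$.

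Let $\bar b$ be the average over all questions. Combining the two parts, a true initial claim has value $\bar b$, and a false one has value at most $\bar b-\kappa/(2E)$.

*Resources.* The length is $L+(3m+2)d+\log_2E+1$. A state or action consists of $O(m+h)$ field elements and $O(\log X)$ further bits. Since $\log|\mathbb F|=O(\log d_0+\log\log X)$, this is
$$O\big(\log X\cdot(1+\log d_0/\log\log X)\big)$$
bits. Each table entry is computed in time $X^{O(1)}$. ∎

*Proof of Theorem 2.* Draw $\theta$ and $\omega$, and let $\tau=G_\omega(x)$. Property 1 is Lemma 4.

For fixed $\theta$ and $\omega$, the map $G_\omega$ is computed by a Boolean circuit of size $X^{O(1)}$ and depth $D(\log X)^{O(1)}$. Indeed, each step gate is replaced by a selection of one row of $x$, followed by prefix sums, multiplications and comparisons of integers.

Apply Lemma 5 to this circuit and the bets. The table has at most $W$ entries, so all quantities in that lemma are $X^{O(1)}$. By Lemma 3, with probability at least $1-\eta/2$, the new games elicit $\tau$ with margin at least $X^{-O(1)}$. Lemma 2 gives property 2. ∎

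Thus every polynomial-time learner that outputs controllers yields a direct reduction of size $N^{O(\log N/\log\log N)}$, with polynomial horizon and inverse-polynomial tolerance.

**Example 1.** Say that $\mathcal M$ has *exploring starts* if $P(s_0,a,s)\ge1/(2n)$ for all $a$ and all $s\ne s_0$. Consider such MDPs, with a specification given by a deterministic parity automaton and a unary upper bound on $1/p_{\min}$. Here $p_{\min}$ is the least positive transition probability.

Polynomially many two-step episodes find the support of $P$ and estimate its entries to any inverse-polynomial relative error. If two Markov chains on $k$ states have the same support and probabilities within a factor $1+r$, then their parity probabilities differ by at most $(1+r)^{2k}-1$ [8]. So computing an optimal positional policy of the estimated product is a polynomial-time learner.

Theorem 2 gives a direct reduction of quasi-polynomial size and polynomial horizon. By comparison, the product constructions of [6, 13] pay only after an accepting state is reached, which can take exponentially long even in this class.

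### 4.2 Acting in the Original MDP

In a quiz, the agent says what it would do. We can also make it act. We use the extension of the framework in [2] that allows $\mathcal M$ to be reset during a run.

The *audited task* has working states $(s,u,\xi)\in S\times U\times\Xi$. Its first transition leads to $(s_0,u_0,\xi)$ with $\xi$ uniform. In a working state, the agent chooses a pair $(a,u')$.

- With probability $1-\lambda$, action $a$ is executed in $\mathcal M$. The run moves to $(s',u',\xi')$, where $s'$ is the resulting state and $\xi'$ is a fresh coin outcome.
- With probability $\lambda$, the run is interrupted and $\mathcal M$ is reset. The agent then plays the game of Theorem 2 for question $(s,u,\xi)$ and answer $(a,u')$.

Let $f(\bar\pi)$ be the policy on $\mathcal M$ obtained by running $\bar\pi$ with the interruptions switched off.

**Theorem 3.** *In the setting of Theorem 2, let $1\le H\le X$. There are choices of $\lambda$, of a horizon $O(H)+D(\log X)^{O(1)}$, and of a tolerance $\varepsilon'\ge X^{-O(1)}$ such that, for every $P$, the following hold with probability at least $1-\eta/2$.*

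1. *If $\bar\pi$ is optimal for the audited task, then $f(\bar\pi)$ almost surely follows $\tau$ forever.*
2. *If $\bar\pi$ is $\varepsilon'$-optimal, then $f(\bar\pi)$ follows $\tau$ for the first $H$ steps with probability at least $1-\eta$.*

The point is that all correct answers have the same value, so the agent gains nothing by steering toward particular states.

*Proof.* Let $L$ be the length of the games. With probability at least $1-\eta/2$, they elicit $\tau$ with margin $\kappa'=\kappa/(2E)$, and all correct answers have value $\bar b$. Assume this event.

Take $\gamma=1-1/(2H+2L)$, and let $\lambda$ be the power of $1/2$ in $(1/(4H),1/(2H)]$. Let $w_t$ be the probability that $f(\bar\pi)$ departs from $\tau$ at step $t$. The interruptions are independent of the rest of the run. So the value of $\bar\pi$ is at most
$$\sum_{t\ge0}\lambda(1-\lambda)^t\,\gamma^{t+L+1}\,(\bar b-\kappa'w_t).$$
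Following $\tau$ and playing the games optimally attains this bound with every $w_t=0$. This proves the first claim.

For $t<H$, both $(1-\lambda)^t$ and $\gamma^{t+L+1}$ are at least $1/2$. Hence $\bar\pi$ loses at least $\frac14\lambda\kappa'\sum_{t<H}w_t$. The second claim follows with $\varepsilon'=\lambda\kappa'\eta/4$. ∎

Suppose that $J^{\mathcal M}_\phi$ differs by at most $\varepsilon$ on any two policies whose $H$-step runs are within $\eta$. If $\tau$ is $\varepsilon$-optimal, the second claim makes $f(\bar\pi)$ a $2\varepsilon$-optimal policy.

**Example 2.** Consider maximizing the smoothed entropy of the discounted state distribution. Hazan et al. [14] give a polynomial-time learner. It outputs a mixture of positional policies, which becomes a controller after rounding. Concave objectives of this kind cannot in general be expressed by a fixed Markov reward on $\mathcal M$ [23]. By Theorem 3, one fixed reward on an audited MDP of quasi-polynomial size makes a reward-maximizing agent nearly maximize this entropy.

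The size bound in Theorem 2 is polynomial when the depth is polylogarithmic. We have not obtained a polynomial bound for all depths, because our protocol stores points of $\mathbb F^m$ and the field must grow with the depth.

**Open Problem 1.** *Does every class with a polynomial-time learner that outputs controllers have a direct reduction of polynomial size?*

## 5 Horizon and Parallel Time

Standard algorithms slow down as the horizon grows, so a reward designer wants a short one. The shortest horizon available is determined by how far learning can be parallelized.

**Theorem 4.** *Let $\mathcal C$ be any class of tasks.*

1. *$\mathcal C$ has a direct reduction of polynomial size and polylogarithmic horizon if and only if it has learning circuits of polynomial size and polylogarithmic depth.*
2. *Let $D=D(N)\ge\log_2N$. Then $\mathcal C$ has a direct reduction of quasi-polynomial size and horizon $D^{O(1)}$ if and only if it has learning circuits of quasi-polynomial size and depth $D^{O(1)}$.*

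*Proof.* Given learning circuits, draw one with failure probability $p/2$. Apply Theorem 2 with $\eta=p/2$ and $X\ge N$. The total failure probability is at most $p$. In case 1, $X$ is polynomial and the exponent in the size bound is constant. In case 2, $X$ is quasi-polynomial and the exponent is $O(\log X)$, since depth is at most size. The horizon bounds follow, using $\log X\le D^{O(1)}$ in case 2.

Conversely, draw the tables of a direct reduction of size $Y$ and horizon $\Lambda$, and print the circuit of Lemma 1 for $\bar{\mathcal M}$. Give each failure probability $p/2$. Implement each step gate of $\bar{\mathcal M}$ by table lookups, fresh hard-wired coins, and one step gate of $\mathcal M$, which waits if no step is needed. Output the answers that the resulting timetable gives at time 1. This circuit has size $(YN)^{O(1)}$ and depth $\Lambda^2(\log (YN))^{O(1)}$. ∎

Both transformations treat one instance at a time. So the theorem also holds *non-uniformly*, that is, when we bound the length of the printed tables and circuits instead of the time taken to print them.

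We apply this to discounted tasks themselves. Let $\mathcal D$ be the class of discounted tasks with exploring starts and an integer horizon written in unary.

**Corollary 1.** *$\mathcal D$ has a non-uniform direct reduction of quasi-polynomial size and polylogarithmic horizon if and only if every language in $\mathsf P$ has non-uniform Boolean circuits of polylogarithmic depth.*

*Proof.* Suppose $\mathsf P$ has such circuits. Then so does every polynomial-time function, bit by bit, and their size is quasi-polynomial. For a task in $\mathcal D$, parallel two-step episodes estimate all rows to inverse-polynomial accuracy. An optimal positional policy of the estimate is computable in polynomial time, and is $\varepsilon$-optimal by the simulation lemma [17]. So $\mathcal D$ has learning circuits of polylogarithmic depth, and Theorem 4 gives the reduction.

Conversely, suppose the reduction exists. Let $G$ be a polynomial-size circuit for a language in $\mathsf P$, with input $x\in\{0,1\}^E$ padded so that $E$ is a power of two. Let $\Gamma(e,j)$ be a single transition. It enters a winning sink with payoff $1$ if $j=x_e$, and a losing sink with payoff $0$ otherwise. These games elicit $x$ with margin $1$.

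Lemma 5 gives a quiz with one question, whose correct answer is $G(x)$, with margin $1/(2E)$. Replace its first move by a uniform choice among the non-initial states, after padding their number to a power of two. The result is a task $\mathcal M_x\in\mathcal D$ whose number $n$ of states is quasi-polynomial in $E$. Only its transition function depends on $x$.

As in Lemma 2, every $1/(12En)$-optimal policy answers $G(x)$ with probability at least $2/3$ when it meets the question at time 1. For a controller, the answer probabilities can be computed from its table in polylogarithmic depth, by counting over its first two coin outcomes.

Theorem 4 gives a random circuit of depth $(\log E)^{O(1)}$ that finds such a controller with probability at least $2/3$. Its step gates can be computed from $x$ and random bits in polylogarithmic depth. We thus obtain a random Boolean circuit that outputs $G(x)$ with probability at least $2/3$. The majority of $O(E)$ independent copies errs with probability below $2^{-E}$, so some choice of the coins is correct for all $x$. ∎

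## 6 Concluding Remarks

We have shown that discounted rewards are complete for efficient learning in finite MDPs, under randomized sampling-based reductions that may depend on the accuracy. Up to polynomial factors, a lower bound against all such reductions is therefore a lower bound against all learners. For learners that output controllers, the reduced task can also carry out the planning, at quasi-polynomial cost. The horizon it needs is governed by the parallel time of that computation.

These results do not make unlearnable specifications learnable. For full LTL, the negative results of [2, 21] stand. However, any promise about the environment that makes LTL efficiently learnable also makes it efficiently reducible to discounted rewards.

Our reductions depend polynomially on the number of states, and our rewards are much less natural than those used in practice. It remains to find out which specifications admit reductions of nearly linear overhead, and what survives when the state space is too large to enumerate.
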